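# Random Cooperative Knapsack Games: How Many Coalitions Does Stability Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cooperative knapsack game, players pool budgets to buy indivisible items, and a coalition structure is stable when each of its coalitions has a nonempty Core. We ask how few coalitions a stable structure can have. For $n$ random players with continuously distributed budgets and profits, the answer is $(\frac12+o(1))\ln n/\ln\ln n$ with high probability. The lower bound needs only a small random perturbation of the budgets. The matching structure earns exactly the value of the grand coalition, so stability costs no welfare. We also show that the grand coalition is stable with probability $2^{-n}$, up to polynomial factors, and that the largest stable coalition contains a fraction $0.7729\ldots$ of the players. Neither constant depends on the parameters of the model.

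## 1 Introduction

Organizations that fund indivisible projects gain by pooling their money. A single pool earns the most, but it may have no division of its earnings that every subgroup accepts. The organizations must then form several pools. Since each pool needs its own agreement and administration, they would like to form as few as possible.

Let $V(c)$ be the value of a coalition $c\subseteq N$, and write $v(s)=\sum_{i\in s}v_i$ for any vector $v$. We call $c$ *stable* if its Core

$$\{v\in\mathbb R^c:\ v(c)=V(c),\quad v(s)\ge V(s)\ \ \forall s\subseteq c\}$$

is nonempty. Following Lee, Hildebrand and Büyüktahtakın (2026), a *stable coalition structure* (SCS) is a partition of $N$ into stable coalitions, with a Core payoff on each. An SCS of maximum total value is *optimal* (an OSCS).

Lee et al. compute such structures for random knapsack games. Under full pooling, their solutions split the grand coalition from eight players onward, yet only one of their eight certified instances loses any value. They attribute the small loss to the instances and do not analyze the underlying distribution.

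This raises three questions about large random games. How many coalitions does stability require? Can they retain all of $V(N)$? How large can a stable coalition be?

### 1.1 Literature Review

With divisible production, Owen (1975) obtains a Core payoff from dual prices, so one coalition suffices. For nonconvex economies, the classical response weakens stability. Shapley and Shubik (1966) allow small violations of the Core inequalities, Kovalenkov and Wooders (2003) set aside a small fraction of the players, and Bachrach et al. (2009) add a subsidy. Yang (2023) and Lee et al. instead keep the inequalities exact within each coalition. To our knowledge, the minimum number of coalitions under this requirement has not been studied.

A second literature concerns random knapsack and partition problems (Lueker 1982; Karmarkar et al. 1986; Borgs et al. 2001). We borrow its second-moment and Fourier methods. Lueker (1998) proves that the subset sums of $k$ random numbers are exponentially dense in an interval, and da Cunha et al. (2023) simplify the proof. We follow both in tracking the measure that the sums cover. Their bounds concern a fixed sample, whereas a coalition is chosen after the data are known.

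We therefore need density for *every* set of $n^{1/2+\varepsilon}$ players. For this we adapt the almost-period method for integer subset sums, as presented by Conlon et al. (2021, Section 2), to the real line. The square root parallels the threshold of Szemerédi and Vu (2006) for long progressions in subset sums.

### 1.2 Contributions and Outline

- **Number of coalitions.** With high probability, every SCS has at least $(\frac12-o(1))\ln n/\ln\ln n$ coalitions, whatever its value (Theorem 1(i)).

- **No welfare loss.** A cascade of growing coalitions matches this bound and earns exactly $V(N)$ (Theorem 1(ii)).

- **Size of stable coalitions.** A coalition of size $k$ is stable with probability $2^{-k}$, up to polynomial factors (Theorem 2). The largest stable coalition has $(0.7729\ldots+o(1))n$ members (Theorem 3).

Section 2 gives the model and relates stability to unspent budget. Section 3 counts coalitions, Section 4 treats their size, and Section 5 concludes. The e-companion contains four technical proofs.

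## 2 Random Cooperative Knapsack Games

Fix a finite item set $R$ with positive integer weights $a_j$, and put $W=a(R)$.

**Definition 1 (Cooperative knapsack game).** Each player $i\in N=\{1,\dots,n\}$ has a nonempty list $R_i\subseteq R$, profits $p^i_j>0$ for $j\in R_i$, and a budget $0<b^i<a(R_i)$. A pair $(i,j)$ with $j\in R_i$ is a *copy* of item $j$ owned by $i$, and its *ratio* is $p^i_j/a_j$. A *plan* for $c$ is a set $x$ of copies owned by members of $c$, with total weight $a(x)$ and profit $p(x)$. Then

$$V(c)=\max\{p(x):\ x\text{ is a plan for }c,\ a(x)\le b(c)\}.$$

This is the knapsack game of Lee et al. under full pooling. It is superadditive, so no partition earns more than $V(N)$.

### 2.1 The random model

**(A1) Random budgets.** We have $b^i=\rho_i\,a(R_i)$. The $\rho_i$ are uniform on a fixed interval $[\rho_-,\rho_+]\subset(0,1)$ of positive length, independently of each other and of all lists and profits.

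**(A2) Random players.** The players are independent. A list contains each item independently with probability $q>0$, conditioned on being nonempty. Profits are independent and uniform on $[p_-,p_+]$, where $p_->0$. With $\bar\rho=(\rho_-+\rho_+)/2$, define

$$\lambda^*=\bigl(p_+-\bar\rho\,(p_+-p_-)\bigr)\,W\Big/\sum\nolimits_j a_j^2 .$$

We require that the weights have greatest common divisor $1$, that $p_-<\lambda^*a_j<p_+$ for all $j$, and that $\rho_-W<a(J)<\rho_+W$ for some $J\subseteq R$.

The price $\lambda^*$ clears the market on average: a player's copies of ratio above $\lambda^*$ have expected weight $\mathbb E\,b^i$.

The model is a continuous version of the generator of Lee et al., which uses integer profits and $\rho_i=0.3$. For example, take eight items of each weight $5,\dots,10$, profits in $[10,100]$, and an arbitrarily short interval centered at $0.3$. Then (A2) holds with $\lambda^*\approx9.25$ and $a(J)=108$.

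All parameters are fixed as $n\to\infty$, and implied constants may depend on them. "Whp" means with probability tending to one. Given lists and profits, each budget has density at most $\varphi=1/(\rho_+-\rho_-)$. Hence the fractional part of a pooled budget satisfies

$$\Pr\{\operatorname{fr}(b(s))\le\tau\}=O(\tau)\qquad\text{uniformly in nonempty }s.\tag{1}$$

We also use the local limit theorem (Feller 1971, XVI.2, Theorem 1). Consider $k$ i.i.d. bounded variables with mean zero, variance $\nu$ and a bounded density. The density $g_k$ of their sum satisfies

$$\sup_u\bigl|\sqrt{2\pi k\nu}\,g_k(u)-\exp(-u^2/2k\nu)\bigr|=O(k^{-1/2}).\tag{2}$$

### 2.2 Slack and stability

For a plan $x$, let $x^s$ be the part owned by $s$. The *surplus* of player $i$ is $e_i=b^i-a(x^i)$, and the *slack* of $s$ is $e(s)$. Note that $|e_i|<W$ and $e(s)\equiv b(s)\pmod 1$.

We say that $x$ is *priced on $c$ with margin $\mu\ge0$* if there is a price $\lambda>0$ such that, among the copies owned by $c$, those in $x$ have $p^i_j/\lambda-a_j\ge\mu$ and the others have $p^i_j/\lambda-a_j\le-\mu$. Every plan $y$ for $s\subseteq c$ then satisfies

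$$p(x^s)-p(y)=\lambda\bigl(a(x^s)-a(y)\bigr)+\sum_{(i,j)\in y\triangle x^s}|p^i_j-\lambda a_j|.\tag{3}$$

Call $c$ *atomic* if no proper nonempty $s\subset c$ has $0\le e(s)\le e(c)$. Call it *$x$-stable* if it is stable and $V(c)=p(x^c)$.

**Proposition 1 (Sufficient conditions).** Let $x$ be priced on $c$ with margin $\mu$, and let $e(c)\ge0$.

(i) If $e(c)\le\mu$ and $c$ is atomic, then $c$ is $x$-stable.

(ii) If $e(c)\le\mu$, then $c$ has a partition into $x$-stable coalitions with slacks in $[0,e(c)]$.

(iii) If $\sum_{i\in c}|e_i|<1$, then $c$ is $x$-stable.

*Proof.* (i) We modify Owen's payoff $o_i=p(x^i)+\lambda e_i$. Let $y$ be feasible for a nonempty $s\subseteq c$. If $y\ne x^s$, then (3) gives $o(s)-p(y)\ge\lambda\mu$. If $y=x^s$, then $e(s)\ge0$, and atomicity gives $o(s)-p(y)=\lambda e(s)\ge\lambda e(c)$. Thus $V(s)\le o(s)-\lambda e(c)$, and $x^c$ attains equality for $s=c$. The payoff $o_i-\lambda e(c)/|c|$ therefore lies in the Core.

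(ii) A coalition that is not atomic splits into two with slacks in $[0,e(c)]$. Repeat, and apply (i).

(iii) A feasible plan $y$ for $s$ has integer weight below $a(x^s)+1$. So (3) gives $p(y)\le p(x^s)$, and the payoff $p(x^i)$ lies in the Core. ∎

**Proposition 2 (Necessary condition).** Let $c$ be stable, and let $e$ be the surplus vector of an optimal plan $x$ for $c$. Then $0\le e(c)<W$. Moreover, either $\sum_{i\in c}|e_i|<2W$, or some nonzero $t\in\mathbb R^c$ satisfies

$$t(s)=0\qquad\text{for all }s\subseteq c\text{ with }0\le e(s)\le e(c).\tag{4}$$

*Proof.* A player with positive surplus has an unused copy, because $b^i<a(R_i)$. Hence $e(s)\ge W$ implies $V(s)>p(x^s)$. In particular, $e(c)<W$.

Take a Core payoff $v$ and put $t_i=v_i-p(x^i)$. Then $t(c)=0$, and $t(s)\ge0$ whenever $e(s)\ge0$. Applying this to $s$ and $c\setminus s$ gives (4). If $t=0$, no subcoalition improves on $x$, so the positive surpluses total less than $W$. Since $e(c)\ge0$, this gives $\sum_i|e_i|<2W$. ∎

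## 3 The Number of Coalitions

**Theorem 1 (Fewest stable coalitions).**

(i) Assume (A1) and fix $\varepsilon>0$. Whp, simultaneously for all positive profits, every SCS has at least $(\frac12-\varepsilon)\ln n/\ln\ln n$ coalitions.

(ii) Assume (A1) and (A2). Whp, some SCS has total value $V(N)$ and at most $(\frac12+o(1))\ln n/\ln\ln n$ coalitions. This structure is an OSCS.

Both parts come from one mechanism. The fractional part of $b(N)$ cannot be spent, and a large stable coalition can hold only an exponentially small share of it. Smaller coalitions must hold the rest. A choice of $k$ players can match a prescribed amount to about $k\ln n$ digits, which permits a next coalition about $\ln n$ times as large. The restriction begins near size $\sqrt n$, which accounts for the factor $\frac12$.

### 3.1 Every stable structure has many coalitions

Let $\Sigma(A)=\{e(s):s\subseteq A\}$. A set is *$\eta$-dense* in an interval if it meets every closed subinterval of length $\eta$.

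**Lemma 1 (Dense sums force small slack).** Let $c$ and $e$ be as in Proposition 2. Let $\ell\ge1$ be an integer with $|c|\ge100\ell$, and let $0<\eta\le\frac12$. Suppose that, for every $A\subseteq c$ of size $\ell$, the set $\Sigma(A)$ is $\eta$-dense in some interval of length $3W$. Then $e(c)<2\eta$.

*Proof.* Put $L=\sum_{i\in c}|e_i|$. Any $\ell$ players contribute at least $3W-2\eta\ge2W$, so $L\ge200W$. Proposition 2 therefore supplies $t\neq0$ satisfying (4).

Divide the $2\ell$ players with smallest $|e_i|$ into sets $A_0,B_0$ of size $\ell$. They contribute at most $L/50$ to $L$, so both of their dense intervals meet $[-L/50,L/50]$. Adding a player extends such an interval by $|e_i|$, to the right if $e_i>0$ and to the left otherwise, because the interval and its translate overlap in length at least $\eta$. This is Graham's extension argument (Conlon et al. 2021, Lemma 2.1).

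The remaining surpluses of each sign have absolute total at least $(L-W)/2-L/50$. Split those of each sign into two groups whose totals differ by at most $W$. Each group has absolute total at least $0.24L-0.75W\ge L/50+2W$. Give one group of each sign to each of $A_0,B_0$. This yields a partition $c=A\cup B$ with $\Sigma(A)$ and $\Sigma(B)$ both $\eta$-dense in $[-2W,2W]$.

Suppose $e(c)\ge2\eta$. Let $X,X'\subseteq A$ have slacks in $[-W,W]$ with $0\le e(X')-e(X)\le\eta$. Choose $Y\subseteq B$ with $e(X)+e(Y)\in[0,\eta]$. Then (4) applies to $X\cup Y$ and $X'\cup Y$, so $t(X)=t(X')$.

Consecutive points of $\Sigma(A)\cap[-W,W]$ differ by at most $\eta$. Hence $t(X)=t(\emptyset)=0$ whenever $|e(X)|\le W$, and in particular on singletons. The same holds for $B$, so $t=0$, a contradiction. ∎

The next lemma supplies the density, with a failure probability small enough for a union bound over coalitions.

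**Lemma 2 (Growth of subset sums).** There is a constant $C$ with the following property. Let $0<m_0,\theta\le\frac12$ and

$$k\ge g:=C\bigl(\ln(1/m_0)+\theta^{-1}\ln(1/\theta)\bigr).$$

Let $\Sigma$ be the set of subset sums of $k$ independent variables in $[-W,W]$ with densities at most $\varphi$. Let $F_0$ be a finite union of intervals with measure at least $m_0$ inside some interval of length $3W$. Except with probability at most $2^k(C\theta)^{k-g}$, the set $F_0+\Sigma$ misses less than measure $m_0$ of some interval of length $3W$.

The proof is in Section EC.1.

**Proposition 3 (Large stable coalitions).** Assume (A1) and fix $0<\varepsilon<\frac12$. There is $\gamma>0$ such that whp, for all positive profits, every stable $c$ with $|c|\ge n^{1/2+\varepsilon}$ has $\operatorname{fr}(b(c))\le\exp(-\gamma|c|)$.

*Proof.* Condition on the lists. Fix a set $A$ of $\ell\ge n^{1/2+\varepsilon}/200$ players and a vector $z\in\{0,\dots,W\}^A$. Apply Lemma 2 to the variables $b^i-z_i$ with

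$$\theta=n^{-1/2},\qquad \eta=\exp(-\gamma'\ell),\qquad m_0=\eta/2,\qquad F_0=[0,\eta/2].$$

For small $\gamma'>0$ and large $n$, we have $g\le\varepsilon\ell$. When the conclusion of the lemma holds, the upper half of every subinterval of length $\eta$ meets $F_0+\Sigma$. Thus $\Sigma$ is $\eta$-dense in an interval of length $3W$.

There are at most $(O(n^{1/2-\varepsilon}))^\ell$ pairs $(A,z)$, and each fails with probability at most $(O(n^{-(1-\varepsilon)/2}))^\ell$. The product is $(O(n^{-\varepsilon/2}))^\ell$, whose sum over $\ell$ tends to zero.

Every surplus vector has the form $b-z$. So whp Lemma 1 applies to every $c$ in the statement, with $\ell=\lfloor|c|/100\rfloor$. It gives $\operatorname{fr}(b(c))\le e(c)<2\exp(-\gamma'\ell)$. ∎

*Proof of Theorem 1(i).* We may assume $\varepsilon<\frac12$. By (1) and a union bound, whp

$$\operatorname{fr}(b(N\setminus U))>n^{-2|U|-1}\qquad\text{for every }U\subsetneq N.$$

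Take an SCS with coalition sizes $k_1\le\dots\le k_r$. Put $u_0=0$, $u_j=k_1+\dots+k_j$ and $k_*=n^{1/2+\varepsilon}$. If $k_{j+1}\ge k_*$, Proposition 3 applies to all coalitions after the first $j$. Summing over them gives

$$n^{-2u_j-1}<n\exp(-\gamma k_{j+1}).$$

In every case, then, $k_{j+1}\le\max\{k_*,(2u_j+2)\gamma^{-1}\ln n\}$. It follows that $u_{j+1}+k_*\le(C'\ln n)(u_j+k_*)$ for a constant $C'$, and so $n\le k_*(C'\ln n)^r$. Thus $r\ge(\frac12-\varepsilon-o(1))\ln n/\ln\ln n$. Since $\varepsilon$ is arbitrary, the claim follows. ∎

### 3.2 A cascade attains the bound

We partition the players without changing the optimal plan of $N$. Two lemmas are needed, proved in Sections EC.2 and EC.3. A ratio or price is *central* if it lies within $n^{-1/3}$ of $\lambda^*$.

**Lemma 3 (The optimal plan).** Assume (A1) and (A2). The optimal plan $x$ for $N$ is almost surely unique, and whp the following hold.

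(a) $a(x)=K:=\lfloor b(N)\rfloor$.

(b) A copy with noncentral ratio belongs to $x$ exactly when its ratio exceeds $\lambda^*$.

(c) There is a set $D$ of $O(1)$ players, each owning a copy with central ratio, such that $x$ is priced on $N\setminus D$ with margin $n^{-4}$. On each singleton of $D$, it is priced at a central price with margin $n^{-0.8}$.

Both $x$ and $D$ depend on the budgets only through $K$.

**Lemma 4 (Transversals).** Arrange independent uniform variables on $[-h',h']$ in $k$ batches of size $B\ge16$. Let $\eta=h'B^{-k/2}$ and $\eta\le\sigma\le h'$. With probability $1-O(1/B+k^{-1/2})$, one can choose one variable per batch with sum in $[\sigma-\eta,\sigma]$. If $\sigma\le h'4^{-k}$, one can also require that no proper nonempty subset of the choice have sum in $[0,\sigma]$. The implied constant is absolute.

*Proof of Theorem 1(ii).* Choose $w>0$ with $[(\lambda^*-w)a_j,(\lambda^*+w)a_j]\subset(p_-,p_+)$ for all $j$. Choose $0<h<1$ with $[a(J)-h,a(J)+h]\subseteq[\rho_-W,\rho_+W]$. Call a player $i\ne1$ a *helper* if

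- $R_i=R$ and $|b^i-a(J)|\le h$, and
- its ratios exceed $\lambda^*+w$ on $J$ and are below $\lambda^*-w$ off $J$.

Whp there are $\Omega(n)$ helpers. Given the set of helpers, the numbers $b^i-a(J)$ are independent and uniform on $[-h,h]$. By Lemma 3(b), these are their surpluses. At every central price, $x$ is priced on the helpers with a constant margin.

Divide the helpers by index into four nearly equal pools. By Chernoff's bound, whp every subinterval of $[-h,h]$ of length $n^{-0.9}$ contains at least $\ln n$ surpluses from each pool. Put $\omega=\ln\ln n$.

*Step 1: the exceptional players.* Let $M=\lceil2W/h\rceil$. Join each $i\in D$ with $M$ unused helpers from the first pool whose surpluses lie in $[-e_i/M,-e_i/M+n^{-0.9}]$, taking the smallest indices available. The resulting slack is nonnegative and $O(n^{-0.9})$. Proposition 1(ii) splits these groups into $O(1)$ coalitions, all $x$-stable.

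Let $\sigma$ be the total slack of the other players. By Lemma 3(a) and (1), whp $0<\sigma<1$.

*Step 2: the cascade.* For now, treat $\sigma\in(0,1)$ as a fixed number. We construct $x$-stable coalitions of helpers with total slack in $[\sigma-4^{-n/\omega},\sigma]$.

From the second pool, take $M$ helpers with surpluses in $[\sigma/M-n^{-0.9},\sigma/M]$. They form an $x$-stable coalition by Proposition 1(iii). The remainder of the target is nonnegative and at most $n^{-1/2}$.

In each later use of Lemma 4, the target is the current remainder. We skip a stage if that remainder is already below the stage's $\eta$.

Whp the third pool has $\Omega(\sqrt n)$ helpers with $|e_i|\le n^{-1/2}$. Conditionally, their surpluses are uniform on that range. Apply Lemma 4 to them with

$$h'=n^{-1/2},\qquad B=\lfloor\ln n\rfloor,\qquad k=k_1:=\lfloor\sqrt n/\ln^2n\rfloor.$$

The chosen coalition is $x$-stable by Proposition 1(iii), and the remainder is at most $h4^{-k_1}$.

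Now define

$$B_j=\bigl\lfloor\sqrt{n/k_j}\bigr\rfloor,\qquad k_{j+1}=\bigl\lfloor\tfrac14k_j\log_2B_j\bigr\rfloor .$$

While $k_j\le n/\omega$, apply Lemma 4 with $h'=h$ to $k_j$ batches of $B_j$ fresh helpers from the fourth pool. The incoming remainder is at most $h4^{-k_j}$, so the chosen coalition is atomic, and it is $x$-stable by Proposition 1(i). The outgoing remainder is at most $hB_j^{-k_j/2}\le h4^{-k_{j+1}}$. The final remainder is therefore at most $4^{-n/\omega}$.

For large $n$, the sizes $k_j$ at least double. The stages thus use $\sum_jk_jB_j=O(n/\sqrt\omega)$ helpers, and their total failure probability is $O(\omega^{-1/2}+k_1^{-1/2})=o(1)$.

While $k_j\le n^{1-1/\omega^2}$, we have $k_{j+1}/k_j=\Omega(\ln n/\omega^2)$. There are at most $(\frac12+o(1))\ln n/\omega$ such stages. By doubling, only $O(\ln n/\omega^2)$ follow them.

*Step 3: the actual target.* Let $Z\subseteq(0,1)$ be the set of targets for which the selections of Step 2 fail. It depends only on the helpers and their budgets. By Fubini's theorem and dominated convergence, its measure satisfies $\mathbb E|Z|\to0$.

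Condition on all data except $b^1$. Then $K$ takes at most $W+1$ values. For each value with $1\notin D$, Step 1 is determined, and $\sigma$ equals $b^1$ plus a constant. Hence

$$\Pr\{1\notin D,\ \sigma\in Z\}\le(W+1)\varphi\,\mathbb E|Z|=o(1).$$

Whp player 1 has no central ratio, so $1\notin D$. Thus Step 2 succeeds whp for the actual $\sigma$.

*Step 4: everyone else.* The remaining players lie outside $D$ and have total slack in $[0,4^{-n/\omega}]$. Proposition 1(ii) splits them into $x$-stable coalitions with slacks in that range.

There are $2^{o(n/\omega)}$ sets of size at most $n/\omega^2$. By (1), whp none of the nonempty ones has such a slack. This step therefore creates at most $\omega^2$ coalitions.

The total count is as claimed. Every coalition is $x$-stable, so their values sum to $p(x)=V(N)$. ∎

## 4 The Size of Stable Coalitions

In this section, under (A2), $x$ denotes the plan consisting of all copies with ratio above $\lambda^*$. Its surpluses are i.i.d., with mean zero and density at most $\varphi$. It is priced on $N$ with margin $\mu$ except with probability $O(n\mu)$, and this event does not involve the budgets.

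**Theorem 2 (Probability of a nonempty Core).** Under (A1), a given coalition of size $k$ is stable with probability $O(k^{11}2^{-k})$. If (A2) also holds, the probability is $\Omega(k^{-3/2}2^{-k})$.

*Proof.* The upper bound is proved in Section EC.4. For the lower bound, take $k=n$ and $\delta=2^{-n}/n$. By (2), the event $e(N)\in[0,\delta]$ has probability $\Omega(\delta/\sqrt n)$.

If $N$ is not atomic on this event, two complementary nonempty sets both have slack in $[0,\delta]$. This has probability at most $2^n(\varphi\delta)^2=O(\delta/n)$. The probability that $e(N)\in[0,\delta]$ and the margin is below $\delta$ is $O(n\delta^2)$. In the remaining cases Proposition 1(i) applies. ∎

Let $H$ be the binary entropy function, and let $\beta=0.7729\ldots$ be the positive solution of $H(\beta)=\beta$.

**Theorem 3 (Largest stable coalition).** Assume (A1) and (A2), and fix $\varepsilon>0$. Whp the largest stable coalition has between $(\beta-\varepsilon)n$ and $(\beta+\varepsilon)n$ members.

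*Proof.* By Theorem 2, the expected number of stable coalitions of size $\gamma n$ is $O(n^{11}2^{(H(\gamma)-\gamma)n})$. Summing over sizes with $\gamma\ge\beta+\varepsilon$ gives the upper bound.

For the lower bound, fix $\frac12<\gamma<\beta$ and reserve $\lceil n^{0.9}\rceil$ players. Let $\mathcal T$ be the family of sets of $\lfloor\gamma n\rfloor$ unreserved players, and put

$$\eta=1/(n|\mathcal T|)=2^{-(H(\gamma)+o(1))n}.$$

A given member of $\mathcal T$ has slack within $\eta$ of another member's with probability at most $2\varphi/n$. Its slack exceeds $n^{0.6}$ in absolute value with probability $o(1)$. So whp at least half the members avoid both events.

Let $F_0$ be the union of the intervals $[e(s)-\eta,e(s)]$ over these members. It has measure at least $1/(2n)$ and diameter $O(n^{0.6})$, so it has measure at least $n^{-2}$ in some interval of length $3W$. Apply Lemma 2 to $\lceil n^{0.6}\rceil$ reserved players, with $m_0=n^{-2}$ and $\theta=n^{-1/2}$. Whp $F_0+\Sigma$ covers all but measure $n^{-2}$ of an interval of length $3W$ at distance $O(n^{0.6})$ from zero.

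Keep one further reserved player $i$ aside. Whp the other reserved surpluses of each sign have absolute total $\Omega(n^{0.9})$. Adding them one at a time, we can move the center of the interval to within $W/2$ of zero, so that it contains $[-W,W]$. Then $-e_i$ lies in the covered part with probability at least $1-\varphi n^{-2}$. This gives a coalition $c$ of size $\gamma n+O(n^{0.9})$ with $e(c)\in[0,\eta]$.

Consider pairs of disjoint nonempty sets that both have slack in $[0,\eta]$ and whose union has such a size. Their expected number is at most

$$2^{(H(\gamma)+\gamma+o(1))n}(\varphi\eta)^2=2^{(\gamma-H(\gamma)+o(1))n}=o(1).$$

Thus whp $c$ is atomic. Whp the margin also exceeds $\eta$, so $c$ is stable by Proposition 1(i). ∎

## 5 Conclusion

In a large random knapsack game, stability preserves the whole value of the grand coalition but requires an unbounded number of coalitions. The cause is less than one unit of unspendable budget, which has to be shared among coalitions of many different sizes.

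**Limitations.** The results are asymptotic and do not predict the counts that Lee et al. observe for $n\le30$. They also use the continuity of the budgets. On a fixed grid, as in the original generator, slack can vanish exactly and our lower bound does not apply.

Our construction uses subset-sum solutions whose existence we prove but which we cannot find efficiently. It remains open how few coalitions a polynomial-time algorithm can achieve. Restricted pooling is open as well, since an optimal plan for $N$ need not then attain the best total value.

# E-Companion

## EC.1 Growth of Subset Sums

Let $I=[0,3W]$, and let $F\subseteq I$ be a finite union of intervals with $m=\min\{|F|,|I\setminus F|\}>0$. For $0\le u\le W$, define

$$\Delta(u)=\bigl|\{y\in[0,3W-u]:\mathbf 1_F(y)\ne\mathbf 1_F(y+u)\}\bigr|,$$

and let $E_\theta=\{u\in[0,W]:\Delta(u)\le\theta m\}$.

**Lemma EC.1 (Few almost periods).** We have $|E_{1/2}|\le2m$, and $|E_\theta|\le16W\theta$ for every $\theta>0$.

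*Proof.* For the first bound, complement $F$ if necessary so that $|F|=m$. Then $\Delta(u)\ge m-2|F\cap(F-u)|$, and $\int_0^\infty|F\cap(F-u)|\,du=m^2/2$. Markov's inequality gives the bound.

For the second, assume $|E_\theta|>0$. The set $E_\theta$ is compact; let $\ell$ be its maximum. At most $4W/\ell$ windows $[y,y+\ell]\subseteq I$ cover $I$. So some window contains measure at least $m\ell/(4W)$ of $F$, and some window contains that much of $I\setminus F$. Every window has at least one of these properties, so by connectedness some window has both. After reflecting $I$ if necessary, this window satisfies $y+2\ell\le3W$.

View $F'=F\cap[y,y+\ell)$ in the circle $\mathbb R/\ell\mathbb Z$, and put $G(u)=|F'\triangle(F'-u)|$. The function $G$ is subadditive, and its mean is

$$2|F'|(\ell-|F'|)/\ell\ \ge\ m\ell/(4W).$$

For $u\in E_\theta$, a shift on the circle is a shift by $u$ in $I$, possibly followed by a shift by $-\ell$. Hence $G(u)\le\Delta(u)+\Delta(\ell)\le2\theta m$.

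The Raikov–Kneser inequality (Kneser 1956) states that nonempty compact subsets $X,Y$ of this circle satisfy $|X+Y|\ge\min\{\ell,|X|+|Y|\}$. The sum of $\lceil\ell/|E_\theta|\rceil\le2\ell/|E_\theta|$ copies of $E_\theta$ therefore has full measure. It follows that $m\ell/(4W)\le4\theta m\ell/|E_\theta|$. ∎

*Proof of Lemma 2.* Translate the given interval to $I$, and start with $F=F_0\cap I$. Reveal the variables one at a time. If the next has absolute value $u$, replace $F$ by the larger of the two sets $(F\cup(F\pm u))\cap I$. The two possible gains sum to $\Delta(u)$, so the measure grows by at least $\Delta(u)/2$.

The sets $\{0,u\}$ and $\{0,-u\}$ are translates. Thus $F$ always lies in a translate of $F_0$ plus the subset sums revealed so far. Stop when $|I\setminus F|<m_0$. Until then, $m\ge m_0$.

Call a step *bad* if $m\le\theta$ and $u\in E_{1/2}$, or if $m>\theta$ and $u\in E_\theta$. By Lemma EC.1, each step is bad with conditional probability at most $32W\varphi\theta$.

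Any other step gains at least $m/4$ when $m\le\theta$, and at least $\theta m/2$ when $m>\theta$. Follow $|F|$ up to $3W/2$, and then follow $|I\setminus F|$ down to $m_0$. For large $C$, at most $g$ such steps occur. Failure to stop therefore requires at least $k-g$ bad steps, and a union bound over their positions completes the proof. ∎

## EC.2 The Optimal Plan

*Proof of Lemma 3.* Almost surely, distinct plans have distinct profits. So $x$ is unique and depends on the budgets only through $K$. Union bounds and Chernoff's bound give the following whp.

1. All ratios differ by at least $n^{-3}$.
2. No player has two central ratios within $4n^{-3/4}$ of each other. The failure probability is $O(n^{1-1/3-3/4})$.
3. For each item $j$, every interval of central ratios of length $n^{-0.9}$ contains the ratios of at least $\ln n$ copies of $j$.

Order the copies by decreasing ratio. Let $x_0$ be the longest prefix of weight at most $K$, and let $\lambda$ be the next ratio. The copies with ratio above $\lambda^*\pm n^{-0.4}$ have expected weight $\mathbb E\,b(N)\mp\Theta(n^{0.6})$. Hoeffding's inequality gives $|\lambda-\lambda^*|\le n^{-0.4}$ whp.

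The integer $K-a(x_0)$ lies in $[0,W)$. By the gcd condition, it equals $\sum_jz_ja_j$ for integers $z_j=O(1)$. By property 3, we can add or remove $|z_j|$ copies of each item $j$, all with ratios within $n^{-0.9}$ of $\lambda$, to reach weight $K$. Compare this plan with $x$, using (3) for $x_0$ at price $\lambda$:

$$\lambda\bigl(K-a(x)\bigr)+\sum_{(i,j)\in x\triangle x_0}|p^i_j-\lambda a_j|=O(n^{-0.9}).$$

Thus $a(x)=K$, and every copy in $x\triangle x_0$ has ratio $\lambda+O(n^{-0.9})$. This proves (a) and (b).

We bound $|x\triangle x_0|$ by the standard knapsack exchange argument. Suppose $x$ adds $W$ copies of an item $j$ and removes $W$ copies of an item $j'$. Dropping $a_{j'}$ of the former and restoring $a_j$ of the latter preserves the weight and raises the profit, which is impossible. So either the additions or the removals number fewer than $W|R|$. Their weights differ by less than $W$, so both number $O(1)$.

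Let $D$ be the set of their owners. On $N\setminus D$, the price $\lambda+n^{-3}/2$ gives margin $\Omega(n^{-3})$ by property 1.

For $i\in D$, property 2 shows that $i$ owns exactly one copy in $x\triangle x_0$, and that its other ratios are at least $3n^{-3/4}$ from $\lambda$. Use the price $\lambda-n^{-3/4}$ if that copy belongs to $x$, and $\lambda+n^{-3/4}$ otherwise. The margin is $\Omega(n^{-3/4})$, which proves (c). ∎

## EC.3 Transversals

*Proof of Lemma 4.* Scale so that $h'=1$. Let $X$ count the choices with sum in $[\sigma-\eta,\sigma]$. By (2), each choice succeeds with probability

$$P=\bigl(1+O(k^{-1/2})\bigr)\,\eta\sqrt{3/(2\pi k)},$$

so $\mathbb EX=\Omega(B^{k/2}/\sqrt k)$.

Suppose two choices differ in $d\ge1$ batches. Given the values of the first, the second succeeds with probability at most

$$\eta\sup g_d\le P\bigl(1+O(d^{-1/2})\bigr)\sqrt{k/d}.$$

For a uniformly random second choice, $k-d$ is binomial with mean $k/B$. When $d\ge k/2$, the factor multiplying $P$ is $1+O(k^{-1/2}+(k-d)/k)$. The event $1\le d<k/2$ has probability at most $2^kB^{-k/2}$, and on it the factor is $O(\sqrt k)$. Therefore

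$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le\frac1{\mathbb EX}+1+O(1/B+k^{-1/2}).$$

Chebyshev's inequality gives $X\ge\mathbb EX/2$ with the stated probability.

For the last assertion, a proper nonempty subset of a choice and its complement have independent sums, each of density at most $1$. The expected number of successful choices that violate the extra requirement is thus at most $B^k2^k\sigma\eta=O(\sqrt k\,2^{-k})\,\mathbb EX$. Apply Markov's inequality. ∎

## EC.4 The Upper Bound in Theorem 2

Condition on lists and profits, and let $k=|c|$ be large. For each of the $O(k)$ possible values of $\lfloor b(c)\rfloor$, fix an optimal plan at that capacity. For a fixed plan, the surpluses are independent, and each is uniform on a subinterval of $(-W,W)$ of length at least $1/\varphi$. It suffices to show that the conclusion of Proposition 2 holds for this plan with probability $O(k^{10}2^{-k})$.

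Put $\delta=e(c)$. The event $\sum_i|e_i|<2W$ has probability at most $(4W\varphi)^k/k!$, and the event $0\le\delta<2^{-k}$ has probability at most $\varphi2^{-k}$. In the remaining cases, $4\eta\le\delta<8\eta$ for one of $O(k)$ powers of two $\eta\le W/4$. We show that (4) then forces $t=0$, outside an event of the required probability.

**Counting subcoalitions.** Fix $\eta$, distinct players $i,r\in c$, and $\alpha\in\{\eta,3\eta\}$. Let $A=c\setminus\{i,r\}$. For uniform signs $\chi\in\{\pm1\}^A$, put

$$s=\{i\}\cup\{j:\chi_j=1\},\qquad S=\sum_{j\in A}\chi_je_j,\qquad y=2\alpha-2e_i-e(A).$$

Then $|e(s)-\alpha|\le\eta/2$ exactly when $|y-S|\le\eta$. With $\psi=(2\eta)^{-1}\mathbf 1_{[-\eta,\eta]}$, define

$$f(u)=\mathbb E_\chi\,\psi(u-S),\qquad f_j(u)=\mathbb E_\chi\,\chi_j\psi(u-S)\quad(j\in A).$$

Writing $\Phi(\xi)=\prod_{l\in A}\cos(\xi e_l)$, their Fourier transforms are

$$\hat f=\hat\psi\,\Phi,\qquad \hat f_j=-\mathrm i\,\hat\psi\,\sin(\xi e_j)\prod_{l\ne j}\cos(\xi e_l).$$

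Each is bounded in modulus by $|\hat\psi|\Psi$, where $\Psi$ is a product of $k-3$ factors $|\cos(\xi e_l)|$. Split each function into a low part ($|\xi|\le k^{-1/3}$), a middle part ($k^{-1/3}<|\xi|\le k$), and the remaining high part.

**High frequencies.** For $|\xi|>k$, we have $\mathbb E\cos^2(\xi e_l)\le(1+\varphi/k)/2$. By Plancherel's identity, each high part has expected squared $L^2$ norm $O(2^{-k}/\eta)$. Given $(e_l)_{l\in A}$, the point $y$ has density at most $\varphi$. So a given high part exceeds $k^{-3}$ in modulus at $y$ with probability $O(k^62^{-k}/\eta)$.

**Middle frequencies.** Put $d=\lceil k^{3/4}\rceil$. The mean of $\cos^{2d}$ over a period is at most $d^{-1/2}$, so in this range

$$\mathbb E\cos^{2d}(\xi e_l)\le(1+\pi\varphi/|\xi|)\,d^{-1/2}=O(k^{-1/24}).$$

Each middle part is uniformly bounded by $k$ times the average of $\Psi$ over the range. By the inequalities of Jensen and Markov, this bound exceeds $k^{-3}$ with probability at most $k^{8d}(O(k^{-1/24}))^{k-3}\le2^{-k}$.

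**The exceptional event.** Over $f$ and all $f_j$, the two kinds of failure have total probability $O(k^72^{-k}/\eta)$. They do not involve $e_r$. Given the other surpluses, the event $4\eta\le\delta<8\eta$ has probability at most $4\varphi\eta$. The joint probability is therefore $O(k^72^{-k})$. Summing over $\eta,i,r,\alpha$ gives $O(k^{10}2^{-k})$.

From now on, let $\eta$ be the scale of $\delta$, and assume that no failure occurs at this scale for any $i,r,\alpha$.

**Low frequencies.** We have $y=2\alpha-e_i+e_r-\delta=O(1)$. On the low range, $\hat\psi\Phi$ is positive, and it is bounded below by a positive constant for $|\xi|\le k^{-1/2}$. Hence

$$Q:=\frac1{2\pi}\int_{|\xi|\le k^{-1/3}}\hat\psi\,\Phi\,d\xi=\Omega(k^{-1/2}).$$

The low part of $f$ at $y$ is $Q(1+O(k^{-2/3}))$. Since $\tan(\xi e_j)=\xi e_j+O(|\xi|^3)$, the low part of $f_j$ at $y$ is

$$\frac1{2\pi}\int_{|\xi|\le k^{-1/3}}\hat\psi\,\Phi\,\tan(\xi e_j)\sin(\xi y)\,d\xi=Q\bigl(\kappa'e_j+O(k^{-4/3})\bigr),$$

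where $\kappa'=O(k^{-2/3})$ does not depend on $j$. Thus $f(y)>0$, and

$$\mathbb E_\chi\bigl[\chi_j\,\big|\,|e(s)-\alpha|\le\eta/2\bigr]=\frac{f_j(y)}{f(y)}=\kappa e_j+O(k^{-4/3}),\tag{EC.1}$$

where $\kappa=O(k^{-2/3})$ does not depend on $j$.

**The transfers vanish.** Let $t$ satisfy (4). Write $t=\theta e+t'$ with $t'$ orthogonal to $e$ in $\mathbb R^c$, and put $T=\|t'\|_\infty$. Every set $s$ in the conditioning event of (EC.1) has slack in $[0,\delta]$. So $t(s)=t(c)=0$, and

$$\theta\bigl(\delta-2e(s)\bigr)=2t'(s)-t'(c)=t'_i-t'_r+\sum_{j\in A}\chi_jt'_j.$$

Average this identity using (EC.1). Orthogonality gives $\sum_{j\in A}e_jt'_j=-e_it'_i-e_rt'_r=O(T)$, so

$$\theta(\delta-2\bar e_\alpha)=t'_i-t'_r+O(k^{-1/3}T),\tag{EC.2}$$

where $\bar e_\alpha$ is the conditional mean of $e(s)$.

Since $\bar e_{3\eta}-\bar e_\eta\ge\eta>\delta/8$, subtracting the two instances of (EC.2) yields $|\theta|\delta=O(k^{-1/3}T)$. Substituting back gives $t'_i-t'_r=O(k^{-1/3}T)$ for every pair $i,r$. Also $t'(c)=-\theta\delta=O(k^{-1/3}T)$.

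It follows that $T=O(k^{-1/3}T)$. For large $k$, this forces $T=0$ and then $\theta=0$. Hence $t=0$, as required. ∎
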